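# PROFILE LIKELIHOOD WITHOUT LEAST FAVOURABLE SUBMODELS: EFFICIENT SCORES AND ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* When an unknown function is profiled out of a likelihood, its estimator is usually an implicit function of the regression parameter. The standard theory deals with this by constructing a least favourable submodel and verifying a no-bias condition. We dispense with both steps for a general class of models whose nuisance parameter ranges over a convex set of monotone or smooth functions. First, the profile likelihood score of each observation converges to the efficient score, however irregular the least favourable direction may be. Second, the maximum likelihood estimator is asymptotically normal, with the efficient influence function, about a *nonrandom* centre. It is therefore efficient if and only if the expected profile score at the true value is $o(\sqrt n)$, and its profile likelihood standard errors are correct in either case. Counterexamples show that the centre cannot in general be replaced by the true value, and that our lower bound on the differencing step is sharp. The results apply to the Cox proportional hazards cure model with a smooth baseline hazard, and to interval-censored regression with no smoothness condition on the law of the inspection times.

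## 1. Introduction

Profile likelihood is a standard tool for semiparametric survival models. In the Cox proportional hazards (PH) cure model (Kuk and Chen, 1992; Lu, 2008), and in many other models, the profiled baseline function has no closed form. Hsieh, Tseng and Wang (2006) drew attention to the resulting difficulty with standard errors and recommended the bootstrap.

The general theory of Murphy and van der Vaart (1999, 2000) avoids the implicit function. It needs a submodel through the estimated nuisance parameter in an approximately least favourable direction, together with a no-bias condition. Severini and Wong (1992) need an estimable least favourable curve. Wong and Severini (1991) and Shen (1997) need the least favourable direction to be admissible, or to be approximated sufficiently well by admissible directions. That direction depends on the law of the covariates and censoring times, which the model leaves unspecified. Applications therefore impose smoothness on this law (Huang, 1996, 2002; Zeng, Mao and Lin, 2016). Without such conditions, these theorems do not describe the distribution of the estimator.

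Hirose (2011, 2016) proposed to work with the profile score itself. His 2016 paper differentiates the implicit function when it solves an operator equation whose derivative has norm less than one. Mohammad, Hirose, Surya and Yao (2019) pursued this programme for the Cox PH cure model. They aimed to identify the profile score with the efficient score, to express the efficient information as its variance, and to deduce asymptotic normality. Their explicit score holds the posterior cure probabilities fixed and is generally not efficient (Section 5), but the programme makes sense for the full profile score. For interval-censored data, variance estimators based on that score were studied by Zeng, Gao and Lin (2017) and Zhang, Li and Weng (2023), under smoothness conditions on the inspection times.

Here we carry out the programme with no least favourable submodel and no no-bias condition. The least favourable direction need only be square integrable.

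- Theorem 1 identifies the profile score with the efficient score and gives the quadratic expansion of the profile likelihood.
- Theorem 2, the main result, shows that the remainder which the no-bias condition is meant to remove is asymptotically nonrandom, even when it diverges. This gives a normal limit and a necessary and sufficient condition for efficiency.
- Theorem 3 shows that, under the conditions of Murphy and van der Vaart, the exact second derivative of the profile likelihood exists almost everywhere and converges on average to the efficient information.

Several ideas in the proofs have earlier sources. Perturbing an estimator towards a point near the truth goes back to Wong and Severini (1991). Theorem 1 is an empirical analogue of the directional differentiability of projections onto convex sets (Zarantonello, 1971). Theorem 2 uses the inequality of Efron and Stein (1981), the link between leave-one-out stability and generalization (Shalev-Shwartz et al., 2010), and an $L_1$ contraction argument of the kind in Brezis and Strauss (1973). Normal limits with a non-negligible bias are known for kernel-based two-step estimators (Cattaneo and Jansson, 2018). There the first step is an explicit smoother, whereas our nuisance estimator need not have a linear expansion.

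Section 2 describes the model and Section 3 states the theorems. Section 4 gives two counterexamples, Section 5 gives applications, and Section 6 is a discussion. All proofs are in the Supplementary Material.

## 2. The Model

Let $X_1,\dots,X_n$ be independent with law $P$. The parameter $\theta$ lies in a compact convex set $\Theta\subset\mathbb R^d$, with the true value $\theta_0$ in its interior. The nuisance parameter is an $\mathbb R^k$-valued function $\eta\in H$, with true value $\eta_0$. The log density with respect to $P$ has the form
$$
\ell(\theta,\eta)(x)=\Psi\big(x,\theta,\eta(x)\big).
$$
Thus $\ell(\theta_0,\eta_0)=0$. In examples we omit terms that are free of the parameters.

A prime denotes transposition. Write $\mathbb P_n$ for the empirical measure, and put
$$
\mathbb G_n=\sqrt n(\mathbb P_n-P),\quad \|g\|^2=P|g|^2,\quad \langle f,g\rangle_n=\mathbb P_nf'g,\quad \|g\|_n^2=\langle g,g\rangle_n .
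$$
The partial derivatives of $\Psi(x,\theta,a)$ are $\Psi_\theta$, $\Psi_a$ and
$$
K=-\Psi_{aa},\qquad N=-\Psi_{a\theta},\qquad V=-\Psi_{\theta\theta},
$$
where $N$ is $k\times d$. When no argument is shown, they are evaluated at $(\theta_0,\eta_0)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Assumptions:**

**A1:** $H$ is convex and uniformly bounded, and its coordinate functions form a $P$-Donsker class.

**A2:** On $\Theta\times\{\eta(x):\eta\in H\}$, the first and second derivatives of $\Psi$ in $(\theta,a)$ are bounded and Lipschitz, uniformly in $x$.

**A3:** Let $\mathcal D$ be the linear space of functions $g$ such that $\eta_0\pm tg\in H$ for some $t>0$. Its closure $\mathcal T$ in $L_2(P)$ contains $H-\eta_0$.

**A4:** $-P\ell(\theta,\eta)\ge c\,(|\theta-\theta_0|^2+\|\eta-\eta_0\|^2)$ on $\Theta\times H$.

Assumption A3 says that $\eta_0$ is interior in a dense set of directions, as a function with derivative bounded below is among monotone functions. Assumption A4 expresses identifiability and nonsingular information.

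By A2 we may differentiate under the integral sign along directions in $\mathcal D$. By continuity, for $v\in\mathbb R^d$ and $g\in\mathcal T$, the score $v'\Psi_\theta-g'\Psi_a$ has mean zero, and
$$
P(v'\Psi_\theta-g'\Psi_a)^2=P(v'Vv-2g'Nv+g'Kg)\ge c\,(|v|^2+\|g\|^2). \tag{2.1}
$$
The inequality comes from A4. Hence there is a unique $k\times d$ matrix function $h^*$, with columns in $\mathcal T$, such that
$$
R=Kh^*-N\quad\text{satisfies}\quad P(R'g)=0\ \text{ for all } g\in\mathcal T. \tag{2.2}
$$
This is the least favourable direction. The efficient score and the efficient information are
$$
\phi^*=\Psi_\theta-h^{*\prime}\Psi_a,\qquad I^*=P\phi^*\phi^{*\prime}=P(V-N'h^*),
$$
and $I^*$ is positive definite. We also assume:

**A5:** The coordinates of $\{R'\eta:\eta\in H\}$ form a $P$-Donsker class.

This is automatic if $H$ has a finite uniform entropy integral, or if $h^*$ is bounded. No smoothness of $h^*$ is assumed.

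Finally, we use one of three structural conditions.

**B1 (concave):** The smallest eigenvalue of $K(x,\theta,a)$ is bounded away from zero.

**B2 (ordered):** $K_{jj}-\sum_{l\ne j}|K_{jl}|\ge c$ for all $j$ and all $(x,\theta,a)$. Moreover, $\eta_1+[\eta_2-\eta_1]_b\in H$ whenever $\eta_1,\eta_2\in H$ and $b>0$. Here $[\,\cdot\,]_b$ truncates each coordinate to $[-b,b]$.

**B3 (smooth):** $\|g\|_\infty^3\le C\|g\|^2$ for $g\in H-H$. Moreover, the logarithm of the $\epsilon$-covering number of $H$ in the supremum norm is $o(\epsilon^{-2/3})$.

Condition B2 implies B1. Its second part holds for the monotone functions with values in a given interval, because $\eta_1+[\eta_2-\eta_1]_b$ is the median of $\eta_1-b$, $\eta_2$ and $\eta_1+b$.

Condition B3 requires no concavity. It holds for subsets of a Hölder ball of order $s>3D/2$ on $[0,1]^D$, when the argument has a density bounded below. Under the same density condition, it holds for additive functions in any dimension with components of order $s>3/2$.

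## 3. Estimation

### 3.1 The Profile Likelihood

Let $\hat\eta_\theta$ maximize $\mathbb P_n\ell(\theta,\eta)$ over $H$. We assume that maximizers exist and are chosen measurably and symmetrically in the observations, and that the suprema below are measurable. Define
$$
m_i(\theta)=\ell(\theta,\hat\eta_\theta)(X_i),\qquad pl_n(\theta)=\sum_{i=1}^n m_i(\theta),\qquad U_n(\theta)=n\,\mathbb P_n\Psi_\theta(\theta,\hat\eta_\theta).
$$
The maximum likelihood estimator (MLE) $\hat\theta_n$ is any maximizer of $pl_n$.

The function $pl_n$ is Lipschitz, and $t\mapsto n\mathbb P_n\ell(t,\hat\eta_\theta)$ touches it from below at $\theta$. Therefore
$$
pl_n(t)-pl_n(\theta)=\int_0^1(t-\theta)'U_n\big(\theta+s(t-\theta)\big)\,ds, \tag{3.1}
$$
and $U_n$ is the total profile score. The variation of the implicit function cancels in this total. It does not cancel in the individual terms $m_i$.

### 3.2 Score Functions

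**Theorem 1:** *Assume A1–A5, and either B1 or B3. Let $\theta=\theta_n$ and $\delta=\delta_n>0$ be possibly random, with*
$$
\theta-\theta_0=o_p(n^{-1/4}),\qquad \delta=o_p(1),\qquad 1/\delta=O_p(\sqrt n).
$$
*Then, uniformly in $|v|\le1$,*
$$
\frac1n\sum_{i=1}^n\Big\{\frac{m_i(\theta+\delta v)-m_i(\theta)}{\delta}-v'\phi^*(X_i)\Big\}^2=o_p(1), \tag{3.2}
$$
$$
U_n(\theta+\delta v)-U_n(\theta)=-n\delta I^*v+o_p(n\delta), \tag{3.3}
$$
$$
pl_n(\theta+\delta v)-pl_n(\theta)=\delta v'U_n(\theta)-\tfrac12n\delta^2v'I^*v+o_p(n\delta^2). \tag{3.4}
$$
*Under B1 the functions $m_i$ and $U_n$ are Lipschitz, and their exact directional derivatives satisfy*
$$
\int_0^1\Big[\frac1n\sum_{i=1}^n\{\partial_vm_i(\theta+s\delta v)-v'\phi^*(X_i)\}^2+\Big|\frac1n\partial_vU_n(\theta+s\delta v)+I^*v\Big|^2\Big]ds=o_p(1). \tag{3.5}
$$

The choice $\theta=\hat\theta_n$ is allowed, by Lemma 1 in Section S1. Let $e_j$ be the $j$th unit vector, and let $\hat\phi_i$ have coordinates $\{m_i(\hat\theta_n+\delta e_j)-m_i(\hat\theta_n)\}/\delta$. Then
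$$
\frac1n\sum_{i=1}^n\hat\phi_i\hat\phi_i'\xrightarrow{P}I^*,\qquad
\frac{2\{pl_n(\hat\theta_n)-pl_n(\hat\theta_n+\delta v)\}}{n\delta^2}\xrightarrow{P}v'I^*v. \tag{3.6}
$$

The proof of Theorem 1 is in Section S2.

### 3.3 Asymptotic Normality of the MLE

Put $S_n=n^{-1/2}\sum_i\phi^*(X_i)$. Let $\theta_n^*$ be a maximizer of the nonrandom function $\theta\mapsto E\,pl_n(\theta)$.

**Theorem 2:** *Assume A1–A5, and either B2 or B3.*

1. *For every nonrandom sequence $\theta_n=\theta_0+o(n^{-1/4})$,*
$$
E\big|n^{-1/2}\{U_n(\theta_n)-EU_n(\theta_n)\}-S_n\big|^2\to0 .
$$
*In particular, $n^{-1}\operatorname{Var}U_n(\theta_0)\to I^*$.*

2. *We have $\theta_n^*-\theta_0=o(n^{-1/4})$ and*
$$
\sqrt n(\hat\theta_n-\theta_n^*)=(I^*)^{-1}S_n+o_p(1)\xrightarrow{D}\mathcal N\{0,(I^*)^{-1}\}.
$$
*Also, $2\{pl_n(\hat\theta_n)-pl_n(\theta_n^*)\}\xrightarrow{D}\chi^2_d$.*

3. *The centre satisfies*
$$
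EU_n(\theta_0)=nI^*(\theta_n^*-\theta_0)+o\big(\sqrt n+n|\theta_n^*-\theta_0|\big).
$$
*Hence the MLE is efficient, in the sense that $\sqrt n(\hat\theta_n-\theta_0)=(I^*)^{-1}S_n+o_p(1)$, if and only if $EU_n(\theta_0)=o(\sqrt n)$. It is $\sqrt n$-consistent if and only if $EU_n(\theta_0)=O(\sqrt n)$.*

**Remark:** The classical approach gives conditions under which $n^{-1/2}U_n(\theta_0)-S_n$ tends to zero. Part 1 says that its *variance* tends to zero without those conditions. An irregular least favourable direction can shift the limit law, but it cannot change its shape or its variance. The estimators (3.6) therefore describe the actual dispersion of the MLE.

The proof of Theorem 2 is in Section S3.

### 3.4 Exact Derivatives in Other Models

Empirical likelihoods, and mixtures whose kernel depends on $\theta$, are not of the form in Section 2. For them, an analogue of (3.5) follows from the usual conditions.

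In this subsection $\ell(\theta,\eta)$ is any log likelihood, with efficient score $\phi^*$ and efficient information $I^*$. Let $B_n(M)$ be the ball of radius $M/\sqrt n$ about $\theta_0$. Suppose that the following hold for every $M$, uniformly in $t,\theta\in B_n(M)$.

**M1:** There are paths $t\mapsto\eta_{t,\theta}\in H$ with $\eta_{\theta,\theta}=\hat\eta_\theta$, such that $l(t,\theta)=\ell(t,\eta_{t,\theta})$ is twice continuously differentiable in $t$. Its derivatives in $t$ satisfy $\mathbb P_n\ddot l(t,\theta)=-I^*+o_p(1)$ and $\|\dot l(\theta,\theta)-\phi^*\|_n=o_p(1)$.

**M2:** $pl_n(\theta)-pl_n(\theta_0)=\sqrt n(\theta-\theta_0)'S_n-\frac n2(\theta-\theta_0)'I^*(\theta-\theta_0)+o_p(1)$.

Both follow from the hypotheses of Theorem 1 of Murphy and van der Vaart (2000), which makes no assertion about derivatives of $pl_n$.

**Theorem 3:** *Under M1 and M2, with probability tending to one, $pl_n$ has a second-order Taylor expansion at almost every point of $B_n(M)$. The average of $|n^{-1}\nabla^2pl_n+I^*|$ over $B_n(M)$ is $o_p(1)$.*

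*Suppose also that the set $\{(e^{\ell(\theta,\eta)(X_i)})_{i\le n}:\eta\in H\}$ is convex for each $\theta$, as it is in a semiparametric mixture model. Then each $m_i$ is differentiable almost everywhere in $B_n(M)$, and the average of $n^{-1}\sum_i|\nabla m_i-\phi^*(X_i)|^2$ over $B_n(M)$ is $o_p(1)$.*

The proof of Theorem 3 is in Section S4.

## 4. Two Counterexamples

The centring in Theorem 2 cannot be removed. Neither can the lower bound on $\delta$ in Theorem 1, or the averaging in (3.5).

**Theorem 4:**

1. *There is a model satisfying A1–A5, B1 and B3 in which $\sqrt n\,|\theta_n^*-\theta_0|\ge c\log n$ for large $n$.*

2. *Let $\delta_n>0$ be nonrandom with $\liminf\sqrt n\,\delta_n=0$. There is a model satisfying A1–A5 and B1, with $I^*=1$, that has the following property. Along a subsequence, with probability tending to one, there is an MLE at which both estimators in (3.6) are zero. The exact derivatives of every $m_i$ and of $U_n$ are also zero there.*

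Both examples are partially linear regressions with a binary response. They are constructed in Section S5.

## 5. Application to Cure Models and Interval-Censored Data

**The Cox PH cure model.** A subject is uncured with probability $p=e^{b'W}/(1+e^{b'W})$, and then has hazard $\lambda(t)e^{\beta'Z}$. Here $\theta=(b,\beta)$ and the covariates are bounded. We observe a follow-up time $T\le\tau$ and an event indicator $\Delta$. Censoring is independent given the covariates, and its conditional probability of reaching $\tau$ is bounded below. Its law is otherwise arbitrary.

Let $\lambda$ range over the functions $\lambda\ge\epsilon>0$ in a Hölder ball of order $s>3/2$, and let $\lambda_0$ satisfy both constraints strictly. With $\Lambda(t)=\int_0^t\lambda$, take $\eta(X)=(\Delta\lambda(T)+1-\Delta,\ \Lambda(T))$ and
$$
\Psi=\log a_1+\Delta\{\log p+\beta'Z-e^{\beta'Z}a_2\}+(1-\Delta)\log\{1-p+p\exp(-e^{\beta'Z}a_2)\}.
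$$
This function is not concave. However, $\|\eta_1-\eta_2\|$ is equivalent to the $L_2[0,\tau]$ distance between the hazards, so A1–A3 and B3 hold. The uniform entropy integral is finite, which takes care of A5. Theorems 1 and 2 therefore apply whenever the identifiability condition A4 holds.

It matters that $m_i$ is differenced after the baseline has been fully refitted. Let $\gamma$ be the posterior probability of being uncured. Mohammad et al. (2019) use $W(\gamma-p)$ as the incidence component of the efficient score. The nuisance score for rescaling $\Lambda$ is $\Delta-\gamma e^{\beta'Z}\Lambda(T)$. By the information identity, the covariance of these two scores is
$$
E\{W\gamma(1-\gamma)e^{\beta'Z}\Lambda(T)\}.
$$
Its intercept coordinate is positive whenever censoring can occur at a time with $0<\Lambda(T)<\infty$. In that case $W(\gamma-p)$ is not orthogonal to the nuisance scores, so it is not efficient.

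**Transformation models with interval censoring.** Let
$$
P(T\le t\mid Z)=F\{\alpha(t)+\theta'Z\},
$$
where $Z$ is bounded and $F$ has a smooth positive density $f$ with $(\log f)''<0$. This includes the Cox and proportional odds models.

Inspections fall in a compact interval, are at least $\epsilon$ apart, and are independent of $T$ given $Z$. Their joint law with $Z$ need have no density and no continuity property. Let $\alpha$ range over the nondecreasing functions with $|\alpha|\le B$ and with $\alpha(t)-\alpha(s)\ge1/B$ whenever $t-s\ge\epsilon$. The last constraint is unnecessary for current status data. Suppose that $\alpha_0$ is bounded, that its derivative is bounded away from zero, and that $B$ is large.

If $T\in(L_1,L_2]$ is observed, take $\eta(X)=(\alpha(L_1),\alpha(L_2))$ and
$$
\Psi=\log\{F(a_2+\theta'Z)-F(a_1+\theta'Z)\}.
$$
For a left- or right-censored subject, replace the missing value of $F$ by $0$ or $1$. Set the unused coordinate $a_j$ of $\eta$ to zero, and add $-a_j^2/2$ to $\Psi$.

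When both ends are finite, $K_{12}<0$, and $K_{jj}-|K_{12}|$ is the derivative in $a_j$ of
$$
E\{-(\log f)'(\varepsilon)\mid a_1+\theta'Z<\varepsilon\le a_2+\theta'Z\},\qquad \varepsilon\sim F.
$$
This derivative is positive because $-(\log f)'$ is strictly increasing, and it is bounded below by compactness. The one-sided cases are the same. So B2 holds.

Lipschitz perturbations of $\alpha_0$ belong to $\mathcal D$, which gives A3. Bounded monotone functions have a finite uniform entropy integral, which gives A1 and A5. By strong concavity in $a_j+\theta'Z$, A4 holds unless some $v'Z$ with $v\neq 0$ agrees almost surely with one fixed function of time at the finite ends. Theorems 1 and 2 thus apply without the smoothness conditions on the inspection law used by Huang (1996) and Zeng, Mao and Lin (2016).

## 6. Discussion

For the models of Theorem 2, the efficient information is the limiting variance of the profile score. This holds for the empirical variance of the individual scores and for the sampling variance of their sum. The MLE can fail to be efficient only through a nonrandom bias.

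The results have limits. Theorems 1 and 2 concern the MLE over a bounded class on which the log likelihood has bounded derivatives. The unrestricted empirical likelihood estimator of the right-censored cure model is covered only by the first part of Theorem 3, and only when M1 and M2 hold. We have not proved Theorem 2 under B1 alone. Finally, intervals based on (3.6) cover $\theta_n^*$, and they have nominal coverage for $\theta_0$ when $EU_n(\theta_0)=o(\sqrt n)$. How to estimate this expectation when it is not negligible is left open.

---

# Supplementary Material

## S1. Lemmas with Proof

Since $H$ is convex, every maximizer satisfies the first-order condition
$$
\langle\Psi_a(\theta,\hat\eta_\theta),\,\eta-\hat\eta_\theta\rangle_n\le0\qquad\text{for all }\eta\in H. \tag{S1.1}
$$
A check mark, as in $\check\eta_\theta$, $\check{pl}$ and $\check U$, denotes a quantity computed without $X_1$.

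We use one standard consequence of A1. Let $Q(x,\theta,a)$ be Lipschitz in $(\theta,a)$, uniformly in $x$, and vanish at $(\theta_0,\eta_0(x))$. Let $G_n(\rho)$ be the supremum of $|\mathbb G_nQ(\cdot,\theta,\eta)|$ over $|\theta-\theta_0|+\|\eta-\eta_0\|\le\rho$. Then
$$
\sup_nEG_n(\infty)^2<\infty,\qquad EG_n(\rho_n)\to0\ \text{ whenever }\rho_n\to0. \tag{S1.2}
$$
The bounds on the means follow by Gaussian symmetrization and comparison with the multiplier process indexed by $H$, as in the proof of Theorem 2.10.6 of van der Vaart and Wellner (1996). The variance of $G_n(\infty)$ is bounded because changing one observation changes it by at most $C/\sqrt n$.

**Lemma 1:** *Assume A1–A4 and let $\rho_n\to0$. Statements (i) and (ii) hold uniformly in $|\theta-\theta_0|\le\rho_n$.*

*(i) $\|\hat\eta_\theta-\eta_0\|^2+\|\hat\eta_\theta-\eta_0\|_n^2\le C|\theta-\theta_0|^2+o_p(n^{-1/2})$, and $E|\mathbb G_n\ell(\theta,\hat\eta_\theta)|\to0$.*

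*(ii) For each $g\in\mathcal D$, $\ |\langle\Psi_a(\theta,\hat\eta_\theta),g\rangle_n|\le C_g|\theta-\theta_0|^2+o_p(n^{-1/2})$.*

*(iii) $\hat\theta_n-\theta_0=o_p(n^{-1/4})$ and $\theta_n^*-\theta_0=o(n^{-1/4})$. Moreover, $U_n(\hat\theta_n)=0$ with probability tending to one, and $EU_n(\theta_n^*)=0$ for large $n$.*

**Proof:** For (i), $P\Psi_\theta=0$ gives $-P\ell(\theta,\eta_0)\le C|\theta-\theta_0|^2$. Comparing $\hat\eta_\theta$ with $\eta_0$ and using A4,
$$
c\|\hat\eta_\theta-\eta_0\|^2\le C|\theta-\theta_0|^2+n^{-1/2}\mathbb G_n\{\ell(\theta,\hat\eta_\theta)-\ell(\theta,\eta_0)\}. \tag{S1.3}
$$
The first part of (S1.2) gives uniform consistency. Both parts together then show that the two empirical process terms tend to zero in mean, uniformly in $\theta$. To pass to $\|\cdot\|_n$, apply (S1.2) with $Q=|a-\eta_0(x)|^2$.

For (ii), take $\eta=\eta_0\pm tg$ in (S1.1). By A2,
$$
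\begin{aligned}
t\,|\langle\Psi_a(\theta,\hat\eta_\theta),g\rangle_n|
&\le\langle\Psi_a(\theta,\hat\eta_\theta),\hat\eta_\theta-\eta_0\rangle_n\\
&\le\langle\Psi_a,\hat\eta_\theta-\eta_0\rangle_n+C\big(|\theta-\theta_0|^2+\|\hat\eta_\theta-\eta_0\|_n^2\big).
\end{aligned}
$$
We have $P\Psi_a'(\eta-\eta_0)=0$ for all $\eta\in H$. So the first term on the right is $o_p(n^{-1/2})$ by (S1.2), and (i) bounds the rest.

For (iii), A4 gives
$$
n^{-1}pl_n(\theta)\le-c|\theta-\theta_0|^2+n^{-1/2}\mathbb G_n\ell(\theta,\hat\eta_\theta),
$$
while $pl_n(\theta_0)\ge0$. Apply this at $\hat\theta_n$, and apply its expectation at $\theta_n^*$. We first obtain convergence to $\theta_0$. The argument for (i) then gives the rates.

Both points are therefore eventually interior. The point $\hat\theta_n$ maximizes the smooth function $t\mapsto\mathbb P_n\ell(t,\hat\eta_{\hat\theta_n})$, and $\theta_n^*$ maximizes $t\mapsto E\,\mathbb P_n\ell(t,\hat\eta_{\theta_n^*})$. Their gradients vanish there. ∎

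**Lemma 2:** *Assume A1–A4, and B1 or B3. There are $\kappa,\rho>0$ and events $\Omega_n$ with $P(\Omega_n^c)=O(e^{-c\sqrt n})$ on which the following hold. Let $\theta$ and $t$ be within $\rho$ of $\theta_0$. Let $\eta$ be in the convex hull of the fits $\hat\eta_s$ and $\check\eta_s$ with $|s-\theta_0|\le\rho$. Then*
$$
\langle K(\theta,\eta)g,g\rangle_n\ge\kappa\|g\|_n^2-n^{-3/2}\qquad(g\in H-H), \tag{S1.4}
$$
$$
\|\hat\eta_t-\hat\eta_\theta\|_n\le C(|t-\theta|+n^{-3/4}). \tag{S1.5}
$$
*Under B3, also $\|g\|^2\le2\|g\|_n^2+n^{-3/2}$ for $g\in H-H$. Under B1, (S1.4) and (S1.5) hold for every sample, without the terms in $n$.*

**Proof:** Under B1, (S1.4) is immediate.

Under B3, fix $\epsilon>0$, and let $A$ be either $K$ or the identity matrix. For $g\in H-H$, put $\sigma_g^2=\|g\|^2+n^{-3/2}$, so that $\|g\|_\infty^2\le C\sigma_g^{4/3}$. Bernstein's inequality gives
$$
P\{|(\mathbb P_n-P)g'Ag|>\epsilon\sigma_g^2\}\le2\exp(-c_\epsilon n\sigma_g^{2/3})\le2\exp(-c_\epsilon\sqrt n).
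$$
In the supremum norm, $H-H$ has an $\epsilon n^{-3/4}$-net with $e^{o(\sqrt n)}$ elements. Take a union bound over the net, for both choices of $A$. On the resulting event, replacing $g$ by its nearest net point changes $\mathbb P_ng'Ag$ and $Pg'Ag$ by at most $C\epsilon\sigma_g^2$. Thus, outside an event of probability $O(e^{-c\sqrt n})$,
$$
|(\mathbb P_n-P)g'Ag|\le C\epsilon\sigma_g^2\qquad\text{for all }g\in H-H.
$$
For small $\epsilon$, this gives the comparison of norms.

Next use (S1.3) and the bounded differences inequality, for the samples with and without $X_1$. Outside an event of probability $O(e^{-cn})$, all the fits in the statement are within $C\rho$ of $\eta_0$ in $L_2(P)$. By B3 they are within $C\rho^{2/3}$ in the supremum norm. Hence $|K(\theta,\eta)-K|\le C\rho^{2/3}$. Since $Pg'Kg\ge c\|g\|^2$ by (2.1), we obtain (S1.4) by taking $\epsilon$ and $\rho$ small.

Finally, add (S1.1) at $\theta$ and at $t$:
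$$
\langle\Psi_a(t,\hat\eta_t)-\Psi_a(\theta,\hat\eta_\theta),\ \hat\eta_\theta-\hat\eta_t\rangle_n\le0. \tag{S1.6}
$$
Expand the difference along the segment joining the two points, and use (S1.4). With $g=\hat\eta_\theta-\hat\eta_t$, this gives $\kappa\|g\|_n^2-n^{-3/2}\le C|t-\theta|\,\|g\|_n$, which proves (S1.5). ∎

## S2. Proof of Theorem 1

All $o_p$ terms are uniform in $|v|\le1$, and we work on $\Omega_n$. Put $t=\theta+\delta v$, $h=h^*v$ and $r=Rv$. A bar denotes the average over the segment from $(\theta,\hat\eta_\theta)$ to $(t,\hat\eta_t)$. Define
$$
u=\frac{\hat\eta_\theta-\hat\eta_t}{\delta},\qquad
w=\frac{\Psi_a(t,\hat\eta_t)-\Psi_a(\theta,\hat\eta_\theta)}{\delta}=\bar Ku-\bar Nv .
$$
By (S1.5), $\|u\|_n$ and $\|w\|_n$ are $O_p(1)$. We show that $\|u-h\|_n=o_p(1)$, using three facts.

First, (S1.6) says that
$$
\langle w,u\rangle_n\le0. \tag{S2.1}
$$

Second, $|\theta-\theta_0|^2$ and $|t-\theta_0|^2$ are $o_p(\delta)$, and $n^{-1/2}=O_p(\delta)$. So Lemma 1(ii) gives $\langle w,g\rangle_n=o_p(1)$ for each $g\in\mathcal D$. Approximate the columns of $h^*$ in $L_2(P)$ by elements of $\mathcal D$. The Cauchy–Schwarz inequality and the law of large numbers give
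$$
\langle w,h\rangle_n=o_p(1). \tag{S2.2}
$$
No rate of approximation is needed, because $\|w\|_n=O_p(1)$.

Third, (2.2) gives $P\,r'(\hat\eta_\theta-\hat\eta_t)=0$. Since $H$ is bounded and the fits are consistent, $\|R'(\hat\eta_\theta-\hat\eta_t)\|=o_p(1)$. By A5,
$$
\langle r,u\rangle_n=\frac{\mathbb G_n\,r'(\hat\eta_\theta-\hat\eta_t)}{\sqrt n\,\delta}=o_p(1). \tag{S2.3}
$$

The barred derivatives of $\Psi$ are bounded, and they converge in $\|\cdot\|_n$ to their values at the truth. By truncating the square integrable function $h^*$, we see that this convergence persists after multiplication by $h$. In particular, $\|\bar Kh-\bar Nv-r\|_n=o_p(1)$. Also $\langle r,h\rangle_n=o_p(1)$ by (2.2). Since $\bar K(u-h)=w-(\bar Kh-\bar Nv)$,
$$
\langle\bar K(u-h),u-h\rangle_n=\langle w,u\rangle_n-\langle w,h\rangle_n-\langle r,u\rangle_n+o_p(1)\le o_p(1). \tag{S2.4}
$$

For a lower bound, let $g=g^*v$, where $g^*$ is a fixed matrix with columns in $\mathcal D$. For small $\delta$, both $\delta u$ and $-\delta g$ lie in the convex set $H-H$. Hence so does $\delta(u-g)/2$, and (S1.4) gives
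$$
\langle\bar K(u-g),u-g\rangle_n\ge\kappa\|u-g\|_n^2-4n^{-3/2}\delta^{-2}.
$$
The last term is $o_p(1)$. Let $g^*$ approach $h^*$ in $L_2(P)$ and compare with (S2.4). It follows that $\|u-h\|_n=o_p(1)$.

Now
$$
\frac{m_i(t)-m_i(\theta)}\delta=(v'\bar\Psi_\theta-u'\bar\Psi_a)(X_i),\qquad
\frac{U_n(t)-U_n(\theta)}{n\delta}=-\mathbb P_n(\bar Vv-\bar N'u).
$$
Replacing $u$ by $h$ and removing the bars proves (3.2) and (3.3). Then (3.1) gives (3.4).

Under B1, the fitted values are Lipschitz in the parameter by Lemma 2. For almost every $s\in[0,1]$, define on the sample
$$
u_s=-\delta^{-1}\frac{d}{ds}\hat\eta_{\theta+s\delta v},\qquad w_s=K_su_s-N_sv,
$$
where $K_s$ and $N_s$ are evaluated at $\theta+s\delta v$ and its fit. Then $\|u_s\|_n\le C$, $\int_0^1u_s\,ds=u$ and $\int_0^1w_s\,ds=w$. Passing to the limit in (S1.6) gives $\langle w_s,u_s\rangle_n\le0$.

The expansion in (S2.4) holds for $(K_s,u_s,w_s)$, uniformly in $s$. Integrating it and using B1,
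$$
\kappa\int_0^1\|u_s-h\|_n^2\,ds\le-\langle w,h\rangle_n-\langle r,u\rangle_n+o_p(1)=o_p(1).
$$
The chain rule now gives (3.5). ∎

## S3. Proof of Theorem 2

Fix a unit vector $v$. Put $\theta=\theta_n$ and $t=\theta_n+v/\sqrt n$, and define
$$
F_n=pl_n(t)-pl_n(\theta),\qquad \check F_n=\check{pl}(t)-\check{pl}(\theta),\qquad W_n=\sqrt n\,(F_n-\check F_n).
$$
Thus $W_n$ measures the influence of $X_1$ on the profile likelihood ratio. Steps 1–3 show that
$$
E\{W_n-v'\phi^*(X_1)\}^2\to0. \tag{S3.1}
$$

**Step 1: deleting an observation changes its own fit by $o(n^{-1/2})$ in mean.** For $s\in\{\theta,t\}$, the definitions of the two maximizers give
$$
\ell(s,\check\eta_s)(X_1)\le pl_n(s)-\check{pl}(s)\le m_1(s). \tag{S3.2}
$$
Let $\lambda(s)\ge0$ be the difference between the outer terms. By symmetry, $Em_1(s)=Em_i(s)$ for every $i$. Also $\sum_{i\ge2}m_i(s)\le\check{pl}(s)$, so $Em_1(s)\le E\,\check{pl}(s)/(n-1)$.

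Since $\check\eta_s$ is independent of $X_1$, Lemma 1(i) for the sample $X_2,\dots,X_n$ gives
$$
E\lambda(s)\le E\Big\{\frac1{n-1}\sum_{i\ge2}\ell(s,\check\eta_s)(X_i)-P\ell(s,\check\eta_s)\Big\}=o(n^{-1/2}). \tag{S3.3}
$$

**Step 2: the influence converges to the efficient score.** Put $A_i=\sqrt n\{m_i(t)-m_i(\theta)\}$. By (S3.2),
$$
|W_n-A_1|\le\sqrt n\{\lambda(\theta)+\lambda(t)\}. \tag{S3.4}
$$
By (S1.5), $n^{-1}\sum_iA_i^2$ is at most $C$ on $\Omega_n$, and it is always at most $Cn$. It is therefore uniformly integrable. Symmetry and (3.2) give
$$
E\{A_1-v'\phi^*(X_1)\}^2=E\,\frac1n\sum_i\{A_i-v'\phi^*(X_i)\}^2\to0. \tag{S3.5}
$$
By (S3.3)–(S3.5), $W_n-v'\phi^*(X_1)\to0$ in probability. To obtain (S3.1), it remains to show that $W_n^2$ is uniformly integrable.

**Step 3: uniform integrability.** Fix $s$ on the segment from $\theta$ to $t$, and put $g=\hat\eta_s-\check\eta_s$.

Under B2, both $\hat\eta_s-[g]_b$ and $\check\eta_s+[g]_b$ belong to $H$. Use them in (S1.1), for the full and the reduced sample respectively. Adding the two inequalities,
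$$
\sum_{i\ge2}\big(\{\Psi_a(s,\check\eta_s)-\Psi_a(s,\hat\eta_s)\}'[g]_b\big)(X_i)\le\big(\Psi_a(s,\hat\eta_s)'[g]_b\big)(X_1)\le Cb .
$$
The difference in braces is $\tilde Kg$, where $\tilde K$ is an average of symmetric matrices that satisfy B2. Divide by $b$ and let $b\downarrow0$, so that $[g]_b/b\to\operatorname{sign}(g)$. Diagonal dominance gives $\operatorname{sign}(g)'\tilde Kg\ge c\sum_j|g_j|$. Hence
$$
\sum_{i\ge2}|g(X_i)|\le C.
$$
By A2, $|U_n(s)-\check U(s)|\le C$. Then (3.1) gives $|W_n|\le C$.

Under B3, use (S1.1) with each of the two fits as the competitor of the other. This gives
$$
n\langle\tilde Kg,g\rangle_n\le\big(\Psi_a(s,\check\eta_s)'g\big)(X_1)\le C\|g\|_\infty .
$$
On $\Omega_n$, B3 and Lemma 2 then imply
$$
\|g\|_\infty^3\le C\|g\|^2\le C\big(\|g\|_\infty/n+n^{-3/2}\big).
$$
Thus $\|g\|_\infty\le Cn^{-1/2}$, and so $\sqrt n\,\lambda(s)\le C$ on $\Omega_n$. Off $\Omega_n$ we have $\lambda(s)\le C$, and $nP(\Omega_n^c)\to0$. By (S3.4) and (S3.5), $W_n^2$ is uniformly integrable. This proves (S3.1) in both cases.

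**Step 4: the remainder is nonrandom.** The Efron–Stein inequality states that
$$
\operatorname{Var}Y\le\sum_iE(Y-Y_i)^2
$$
whenever $Y$ and the $Y_i$ are square integrable functions of independent variables $X_1,\dots,X_n$, and $Y_i$ does not depend on $X_i$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1).

Take $Y=F_n-v'S_n$, and obtain $Y_i$ by omitting $X_i$ from both terms. By symmetry and (S3.1),
$$
\operatorname{Var}(F_n-v'S_n)\le E\{W_n-v'\phi^*(X_1)\}^2\to0.
$$
By (3.4), $F_n-n^{-1/2}v'U_n(\theta)$ converges in probability to the constant $-\frac12v'I^*v$. By (3.1) and (S1.5) it is bounded on $\Omega_n$, and its absolute value is always at most $C\sqrt n$. So it converges in $L_2$. Consequently
$$
\operatorname{Var}\{n^{-1/2}v'U_n(\theta)-v'S_n\}\to0,
$$
which proves part 1.

**Step 5: the MLE.** Part 1 and Lemma 1(iii) give $U_n(\theta_n^*)=\sqrt n\,S_n+o_p(\sqrt n)$. Apply (3.3) at $\theta_n^*$, with $\delta=n^{-1/2}+|\hat\theta_n-\theta_n^*|$ and $v=(\hat\theta_n-\theta_n^*)/\delta$. With probability tending to one,
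$$
0=U_n(\hat\theta_n)=\sqrt n\,S_n-nI^*(\hat\theta_n-\theta_n^*)+o_p\big(\sqrt n+n|\hat\theta_n-\theta_n^*|\big).
$$
Since $I^*$ is invertible, $\sqrt n(\hat\theta_n-\theta_n^*)=O_p(1)$, and the expansion in part 2 follows. The chi-squared limit then follows from (3.4).

Finally, part 1 at $\theta_0$ and at $\theta_n^*$ gives
$$
U_n(\theta_0)-U_n(\theta_n^*)=EU_n(\theta_0)+o_p(\sqrt n).
$$
By (3.3), the left side equals $nI^*(\theta_n^*-\theta_0)+o_p(\sqrt n+n|\theta_n^*-\theta_0|)$. The two leading terms are nonrandom, so part 3 follows. ∎

## S4. Proof of Theorem 3

We use two classical results.

- **Alexandrov's theorem** (Evans and Gariepy, 1992, Chapter 6). A convex function has a second-order Taylor expansion almost everywhere. The matrix in this expansion is the density of the absolutely continuous part of its distributional Hessian, which is a nonnegative definite measure.
- **Stepanov's theorem** (Federer, 1969, 3.1.9). A function $f$ is differentiable at almost every point $x$ at which $|f(y)-f(x)|=O(|y-x|)$ as $y\to x$.

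Let $\epsilon_n=o_p(1)$ be the supremum of the operator norm of $\mathbb P_n\ddot l(t,\theta)+I^*$ over $t,\theta\in B_n(M+1)$. For $|z|\le M+1$, put
$$
q(z)=pl_n(\theta_0+z/\sqrt n)-pl_n(\theta_0)-z'S_n+\tfrac12z'I^*z+\tfrac12\epsilon_n|z|^2 .
$$
Fix $\theta\in B_n(M+1)$, and replace the first term by $n\mathbb P_nl(\theta_0+z/\sqrt n,\theta)$. The resulting function of $z$ is convex. It lies below $q$ and equals $q$ at $z=\sqrt n(\theta-\theta_0)$. Hence $q$ is a supremum of convex functions, and is itself convex. By M2, $\sup|q|=o_p(1)$.

Let $\chi\ge0$ be smooth, equal to one on $|z|\le M$, and supported in $|z|<M+1$. Then
$$
0\le\int_{|z|\le M}\operatorname{tr}\nabla^2q\,dz\le\int q\,\operatorname{tr}\nabla^2\chi\,dz=o_p(1).
$$
The matrix $\nabla^2q$ is nonnegative definite, and it differs from $n^{-1}\nabla^2pl_n+I^*$ by $\epsilon_n$ times the identity. This proves the first assertion.

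For the second, put $b_i=l(t,\theta)(X_i)-m_i(t)$. The first-order condition for a maximum over a convex set of likelihood vectors gives $\sum_i(e^{b_i}-1)\le0$. Therefore
$$
\sum_i(e^{b_i}-1-b_i)\le pl_n(t)-n\mathbb P_nl(t,\theta).
$$
The right side is nonnegative and vanishes at $t=\theta$. For almost every $\theta$, it equals
$$
\tfrac12(t-\theta)'\Gamma(t-\theta)+o(|t-\theta|^2),\qquad \Gamma=\nabla^2pl_n(\theta)-n\mathbb P_n\ddot l(\theta,\theta).
$$
Each term on the left is nonnegative, so $b_i=O(|t-\theta|)$. By Stepanov's theorem, $m_i$ is differentiable almost everywhere. Letting $t\to\theta$ along the coordinate axes,
$$
\sum_i|\nabla m_i(\theta)-\dot l(\theta,\theta)(X_i)|^2\le\operatorname{tr}\Gamma .
$$
The average of $n^{-1}\operatorname{tr}\Gamma$ over $B_n(M)$ is $o_p(1)$, by the first assertion and M1. The last condition in M1 completes the proof. ∎

## S5. Proof of Theorem 4

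In both examples $Y\in\{-1,1\}$ has conditional mean $\mu=\theta Z+\eta(W)$, where $|\mu|\le1/2$ and $(\theta_0,\eta_0)=(0,0)$. Thus $\Psi=\log(1+Y\mu)$, and A2 and B1 hold. Also
$$
\Psi_a(\theta,\eta)=Y-\mu+O(\mu^2),\qquad -P\ell(\theta,\eta)\ge\tfrac12P\mu^2 .
$$

**Part 1.** Let $W$ be uniform on $[0,\pi]$. Let $Z=(\pi-W)/2+\zeta$, where $\zeta$ is an independent random sign. Take $\Theta=[-0.1,0.1]$ and
$$
H=\Big\{\sum_{j\ge1}b_j\sin(jw):\ -e^{-j}\le10\,b_j\le j^{-4}\Big\}.
$$
This set is bounded in $C^2$, and every $\sin(jw)$ belongs to $\mathcal D$. Hence A1–A5 and B3 hold.

Let $\hat\eta=\sum_j\hat b_j\sin(jw)$ be the fit at $\theta=0$, and put $\beta_j=\sqrt n\,\hat b_j/2$. By Lemma 1, $\|\hat\eta\|_n^2=o_p(n^{-1/2})$. Since $P\{Z\sin(jW)\}=1/(2j)$,
$$
n^{-1/2}U_n(0)=-\sum_j\beta_j/j+O_p(1). \tag{S5.1}
$$

Put $\xi_j=\mathbb G_n\{Y\sin(jW)\}$. Choose $\epsilon_n\to0$ so slowly that, with probability tending to one, $\sup_j|\hat b_j|+\sqrt n\|\hat\eta\|_n^2\le\epsilon_n$. Unless $\hat b_j$ is at its upper bound, (S1.1) gives $\mathbb P_n\{\Psi_a(0,\hat\eta)\sin(jW)\}\le0$. On that event, for every $j$,
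$$
\beta_j\ge\min\{\sqrt n\,j^{-4}/20,\ \xi_j-\omega_j\},\qquad \beta_j\ge-\sqrt n\,e^{-j},
$$
where
$$
\omega_j=C\epsilon_n+\sum_l\min(Cl^{-4},\epsilon_n)\,\big|\mathbb G_n\{\sin(lW)\sin(jW)\}\big|.
$$
Note that $\sup_jE\omega_j\to0$. We split the sum in (S5.1) into three ranges.

- The terms with $j\le\log n$ contribute at least $-\sum_{j\le\log n}(|\xi_j|+\omega_j)/j$, which is $O_p(\log\log n)$.
- The terms with $j>n^{1/9}$ contribute at least $-o(1)$.
- For $\log n<j\le n^{1/9}$ and large $n$, we have $\beta_j\ge\min(1,\xi_j^+)-\omega_j-\sqrt n\,e^{-j}$.

Therefore
$$
\sum_j\frac{\beta_j}{j}\ge\sum_{\log n<j\le n^{1/9}}\frac{\min(1,\xi_j^+)}{j}-o_p(\log n).
$$
By the Berry–Esseen theorem, $E\min(1,\xi_j^+)\ge c$ for large $n$, uniformly in $j$. The sum on the right thus has mean at least $c\log n$, and it is at most $\log n$. So it exceeds a positive multiple of $\log n$ with probability bounded away from zero.

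By Theorem 2, $n^{-1/2}\{U_n(0)-EU_n(0)\}=O_p(1)$. With (S5.1), this forces $EU_n(0)\le-c\sqrt n\log n$. Part 3 of Theorem 2 gives the claim.

**Part 2.** Choose increasing integers $n_j\ge16^j$ with $\sqrt{n_j}\,\delta_{n_j}\le4^{-j}$. Let $W$ be discrete. For each $j\ge1$ it has $\lceil2^{-j}\sqrt{n_j}\rceil$ cells of probability $1/n_j$, and one further cell carries the remaining mass. The square roots of the cell probabilities are summable. Hence the functions of $W$ bounded by one form a Donsker class (van der Vaart and Wellner, 1996, Theorem 2.10.24).

Take $Z\equiv1$, $\Theta=[-1/4,1/4]$ and
$$
H=\{\eta:\ P\eta=0,\ \sup\eta-\inf\eta\le1/4\}.
$$
Then $\mathcal T$ consists of the square integrable functions of $W$ with mean zero. So $h^*=0$, $I^*=1$, and A1–A5 hold.

At $n=n_j$, the proportion of empty cells among those of probability $1/n_j$ converges in probability to $e^{-1}$. This follows from Chebyshev's inequality, since the indicators of emptiness are negatively correlated. So, with probability tending to one, the total probability $M_n$ of the empty cells is at least $2^{-j}n^{-1/2}/3$. For large $j$ this exceeds $8\delta_n$.

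The mean function $\hat\mu$ of an MLE takes its values in some interval of length $1/4$. Assign any common value in that interval to the empty cells. This changes no likelihood contribution, while $\theta=P\mu$ sweeps an interval of length $M_n/4$. Since $\hat\theta_n\to0$ and $M_n\to0$ in probability, that interval lies in $\Theta$ with probability tending to one.

Every point of the interval is an MLE. The fitted values are unique by B1, so every $m_i$ is constant on it. At its midpoint, all the differences and derivatives in the statement vanish. ∎
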